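\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[square,numbers,sort&compress]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\DeclareMathOperator*{\argmax}{arg\,max}
\DeclareMathOperator{\subopt}{SubOpt}
\DeclareMathOperator{\Gap}{Gap}
\DeclareMathOperator{\relint}{relint}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\conv}{conv}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}

\title{Reward Set Recovery without an Optimal Demonstrator:\\ An Affine Slack Approach}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Inverse reinforcement learning (IRL) often has to work with demonstrators none of whom is optimal. Kim, Deshmukh, Vlassis, and Zhang showed that, under a coverage condition, every reward compatible with such demonstrators still makes the ground-truth policy nearly optimal. We prove their theorem by one chain of inequalities. The chain runs through an affine function of the reward, the slack of a demonstrator, in which the feasibility constraint and both hypotheses of the theorem can be written directly. Averaging the slacks gives their other recovery bound with a better constant. We also simplify the passage from these bounds to recovery of the reward set: an explicit correction of the reward replaces Hoffman's error bound and gives a sharp estimate, and a single line segment replaces the calculus of relative interiors.
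\end{abstract}

\section{Introduction}\label{sec:intro}

IRL asks which rewards account for observed behavior~\citep{ng2000}. When the demonstrators are imperfect, one can attach to each a bound on its suboptimality and keep all rewards that respect every bound. The question is then whether the surviving rewards make the unobserved ground-truth policy nearly optimal.

Kim, Deshmukh, Vlassis, and Zhang~\citep{kim2026} give two answers. Their Theorem~3.6 applies when a mixture of the demonstrators is close to the ground truth. Their Theorem~3.7, which we take to be their main theorem, replaces closeness by a coverage condition. Each is proved through its own decomposition of a suboptimality gap. Two more arguments turn these bounds into statements about sets. One uses Hoffman's error bound~\citep{hoffman1952}, and the other uses normal cones and the intersection rule for relative interiors.

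We give shorter proofs of all four steps. The starting point is to subtract the ground-truth return from both sides of the constraint of demonstrator $k$. The constraint becomes $\subopt(r,d_e^\star)\le\sigma_k(r)$, where the left side is the quantity to be bounded and $\sigma_k$ is affine. The hypotheses of the main theorem say that $\sigma_k(r)<\sigma_k(r')$ and $0\le\sigma_k(r')\le\delta$, so its proof is
\[
\subopt(r,d_e^\star)\le\sigma_k(r)<\sigma_k(r')\le\delta .
\]
The closeness bound is an average of the first inequality over $k$. The two statements about sets are proved by writing down explicit rewards.

\paragraph{Related work.}
The framework and the recovery statements are due to~\citep{kim2026}, whose proofs are the only earlier ones we know. Feasible reward sets go back to~\citep{ng2000,metelli2021}. Poiani et al.~\citep{poiani2024} add suboptimal experts to an observed optimal one, and their extra constraint is a statewise form of $\sigma_k(r)\ge0$. Lazzati et al.~\citep{lazzati2025} study the suboptimality gap as a measure of how compatible a reward is with an expert. Our correction of the reward uses two known ideas: changing an objective by its reduced costs to make a given solution optimal, as in Ahuja and Orlin~\citep{ahuja2001}, and writing a feasible reward as a shaping term minus a penalty on unplayed actions, as in Metelli et al.~\citep{metelli2021}. The reward that is uniform on a support, which we use for face recovery, appears for another purpose in~\citep[Lemma~C.1]{kim2026}.

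\paragraph{Organization of the paper.}
Section~\ref{sec:prelim} fixes the setting. Section~\ref{sec:gap} treats the two gap bounds, and Section~\ref{sec:sets} treats set recovery and compares the proofs with the original ones. The appendices contain complete proofs, none of which invokes a result of~\citep{kim2026}. The main theorem needs only \eqref{eq:slack} and Appendix~\ref{app:coverage}.

\section{Preliminaries}\label{sec:prelim}

We follow the notation of~\citep{kim2026}. Rewards and occupancy measures are vectors indexed by state--action pairs, and $[K]:=\{1,\dots,K\}$.

\subsection{Discounted Markov decision processes (MDPs)}

Fix finite state and action sets $S$ and $A$, a transition kernel $P$, an initial distribution $\mu_0$, and a discount factor $\gamma\in(0,1)$. With $M(s',(s,a)):=\mathbf 1\{s'=s\}-\gamma P(s'\mid s,a)$, the occupancy measures of policies form the polytope
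\[
\Phi:=\{d\ge0\mid Md=(1-\gamma)\mu_0\}.
\]
Each column of $M$ sums to $1-\gamma$, so $\Phi$ lies in the probability simplex $\Delta:=\Delta(S\times A)$. For a reward $r$ and $d\in\Phi$, put
\[
J(r):=\max_{\tilde d\in\Phi}r^\top\tilde d,\qquad
\subopt(r,d):=J(r)-r^\top d,\qquad
\Phi^\star(r):=\argmax_{\tilde d\in\Phi}r^\top\tilde d .
\]
We use one standard fact about MDPs, and only in Proposition~\ref{prop:hausdorff}. The optimal value function $v$ of a reward $r$ satisfies~\citep[Chapter~6]{puterman1994}
\begin{equation}\label{eq:bellman}
M^\top v\ge r,\qquad (1-\gamma)\mu_0^\top v=J(r).
\end{equation}

\subsection{Feasible reward sets}

A dataset is a family $\cD=\{(d_e^k,\epsilon^k)\}_{k=1}^K$ with $d_e^k\in\Phi$ and $\epsilon^k\in[0,1]$. Let $d_e^\star\in\Phi$ be the occupancy measure of the ground-truth policy. The two sets to be compared are
\begin{align*}
\cR(\cD)&:=\{r\in\Delta\mid \subopt(r,d_e^k)\le\epsilon^k\ \ \forall k\in[K]\},\\
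\cR(d_e^\star)&:=\{r\in\Delta\mid \subopt(r,d_e^\star)=0\}.
\end{align*}
Both are compact and convex, and both contain the uniform reward $u$, under which all occupancy measures have the same return. Their mismatch is
\[
\Gap=\Gap(\cR(\cD),\cR(d_e^\star)):=\max_{r\in\cR(\cD)}\subopt(r,d_e^\star).
\]
The theorems of~\citep{kim2026} also assume that $\cR(\cD)$ contains a prescribed target subset of $\cR(d_e^\star)$. Neither their upper bounds nor ours use this assumption, and we omit it.

\section{Recovery from multiple suboptimal demonstrators}

\subsection{Gap bounds from affine slacks}\label{sec:gap}

\paragraph{Slack of a demonstrator.}
The constraint of demonstrator $k$ is an upper bound on the optimal return: $J(r)\le r^\top d_e^k+\epsilon^k$. We measure this bound from the ground-truth return.

\begin{definition}[Slack]
The slack of demonstrator $k$ is $\sigma_k(r):=\epsilon^k+r^\top(d_e^k-d_e^\star)$.
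\end{definition}

Subtracting $r^\top d_e^\star$ from both sides of each constraint shows that, for $r\in\Delta$,
\begin{equation}\label{eq:slack}
r\in\cR(\cD)\quad\Longleftrightarrow\quad \subopt(r,d_e^\star)\le\sigma_k(r)\quad\forall k\in[K].
\end{equation}

\paragraph{The two recovery guarantees.}
By \eqref{eq:slack}, it suffices to find a small slack. The first way to do so is to average.

\begin{theorem}[Closeness; sharpens {\citep[Theorem~3.6]{kim2026}}]\label{thm:closeness}
Every $(d,\epsilon)\in\conv(\cD)$ satisfies
\[
\Gap\le\epsilon+\max_{s,a}\,(d-d_e^\star)(s,a)\le\epsilon+\tfrac12\|d-d_e^\star\|_1 .
\]
\end{theorem}

See Appendix~\ref{app:closeness} for the proof. The original bound is the minimum of $\epsilon+\|d-d_e^\star\|_1$ over the same pairs. The second way is to let the demonstrator depend on the reward, and this gives the main theorem.

\begin{theorem}[Coverage; {\citep[Theorem~3.7]{kim2026}}]\label{thm:coverage}
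Fix $\delta$. Assume that each $r\in\Delta$ with $\subopt(r,d_e^\star)>\delta$ admits $r'\in\cR(d_e^\star)$ and $k\in[K]$ with
\begin{equation}\label{eq:coverage}
(r-r')^\top(d_e^\star-d_e^k)>0
\qquad\text{and}\qquad
\subopt(r',d_e^k)\in[\epsilon^k-\delta,\epsilon^k].
\end{equation}
Then $\Gap\le\delta$.
\end{theorem}

See Appendix~\ref{app:coverage} for the proof.

\paragraph{Removing the reference reward.}
The reward $r'$ serves only to certify that $\sigma_k(r)\le\delta$. If we ask for this directly, the condition becomes necessary as well, provided the target accuracy is finer than every declared suboptimality level.

\begin{proposition}[Exact coverage condition]\label{prop:exact}
If
\begin{equation}\label{eq:exact}
\min_{k\in[K]}\sigma_k(r)\le\delta\quad\text{for every $r\in\Delta$ with }\subopt(r,d_e^\star)>\delta,
\end{equation}
then $\Gap\le\delta$. The converse holds when $0\le\delta<\min_k\epsilon^k$.
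\end{proposition}

Appendix~\ref{app:exact} gives the proof, and an example in which \eqref{eq:exact} yields a better bound than either theorem.

\subsection{From gap bounds to set recovery}\label{sec:sets}

\paragraph{Distance to $\cR(d_e^\star)$.}
A small gap forces each feasible reward to be near one that makes $d_e^\star$ exactly optimal. To find it, raise the reward on each pair visited by $d_e^\star$ until its Bellman inequality is tight, and normalize. Let $d_{\min}$ be the smallest positive entry of $d_e^\star$.

\begin{proposition}[Hausdorff recovery; cf.\ {\citep[Proposition~D.2]{kim2026}}]\label{prop:hausdorff}
\[
\max_{r\in\cR(\cD)}\ \min_{\hat r\in\cR(d_e^\star)}\|r-\hat r\|_\infty
\le\frac{\Gap}{d_{\min}+\Gap}\le\frac{\Gap}{d_{\min}} .
\]
\end{proposition}

See Appendix~\ref{app:hausdorff} for the proof.

\begin{remark}[The constant]
Take one state, two actions, $d_e^\star=(1-\eta,\eta)$ with $0<\eta\le\frac12$, and a single demonstrator $d_e^1=(1,0)$ with $\epsilon^1=0$. Then $\cR(d_e^\star)=\{u\}\subseteq\cR(\cD)=\{r\in\Delta\mid r_1\ge r_2\}$. The distance is $\frac12$ and $\Gap=d_{\min}=\eta$, so the first inequality is attained.

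In~\citep{kim2026} the bound is stated as $C\Gap$, with an unspecified $C$ depending only on the MDP. For deterministic ground-truth policies this follows from Proposition~\ref{prop:hausdorff}, since there are finitely many of them. For randomized ones the example forces $C\ge1/(2\eta)$, so $C$ must also depend on $d_e^\star$. Their conclusion that the distance vanishes with the gap, for fixed $d_e^\star$, is unaffected.
\end{remark}

\paragraph{Recovery of the optimal face.}
If $\Gap=0$, every feasible reward lies in $\cR(d_e^\star)$, and the next statement describes its optimal policies.

\begin{proposition}[Face recovery; {\citep[Lemma~E.1]{kim2026}}]\label{prop:face}
Let $F$ be the smallest face of $\Phi$ containing $d_e^\star$. For $r\in\cR(d_e^\star)$, the exposed face $\Phi^\star(r)$ contains $F$. It equals $F$ if $r\in\relint\cR(d_e^\star)$.
\end{proposition}

See Appendix~\ref{app:face} for the proof.

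\paragraph{Comparison with the original proofs.}
For the main theorem, Kim et al.\ first prove an exclusion lemma by expanding $\subopt(r,d_e^k)$ into three terms through $d_e^\star$ and $r'$~\citep[Lemma~G.1]{kim2026}. For the closeness bound they first bound the suboptimality of a mixture and then use a second expansion~\citep[Appendix~F]{kim2026}. Here the subtraction in \eqref{eq:slack} replaces the lemma and both expansions, and each theorem takes one further display. Proposition~\ref{prop:hausdorff} needs neither the vertices of $\Phi$ nor Hoffman's theorem. Proposition~\ref{prop:face} needs neither normal cones nor the intersection rule for relative interiors.

\paragraph{Limitations.}
The original proof of Theorem~\ref{thm:coverage} is already short and elementary. Our chain combines the same three facts, namely feasibility and the two conditions in \eqref{eq:coverage}. For that theorem alone the gain is therefore modest: it is a more direct arrangement of the same mechanism. The larger savings are that one inequality serves both gap bounds, and that set recovery no longer relies on general polyhedral theorems.

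\section{Conclusion}

Measured from the ground-truth return, each demonstrator's constraint is an affine upper bound on the suboptimality of the ground-truth policy. The two guarantees of~\citep{kim2026} follow by averaging these bounds or by choosing one of them. Explicit rewards then carry the guarantees over to the reward set and the optimal face.

{\small
\begin{thebibliography}{9}

\bibitem{ng2000}
A.~Y. Ng and S.~J. Russell.
Algorithms for inverse reinforcement learning.
In \emph{International Conference on Machine Learning}, pages 663--670, 2000.

\bibitem{kim2026}
K.~Kim, S.~Deshmukh, N.~Vlassis, and J.~Zhang.
Inverse reinforcement learning without an optimal demonstrator: A feasible reward set approach.
arXiv:2605.30903, 2026.

\bibitem{hoffman1952}
A.~J. Hoffman.
On approximate solutions of systems of linear inequalities.
\emph{Journal of Research of the National Bureau of Standards}, 49(4):263--265, 1952.

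\bibitem{metelli2021}
A.~M. Metelli, G.~Ramponi, A.~Concetti, and M.~Restelli.
Provably efficient learning of transferable rewards.
In \emph{International Conference on Machine Learning}, pages 7665--7676, 2021.

\bibitem{poiani2024}
R.~Poiani, G.~Curti, A.~M. Metelli, and M.~Restelli.
Inverse reinforcement learning with sub-optimal experts.
arXiv:2401.03857, 2024.

\bibitem{lazzati2025}
F.~Lazzati, M.~Mutti, and A.~M. Metelli.
Reward compatibility: A framework for inverse RL.
arXiv:2501.07996, 2025.

\bibitem{ahuja2001}
R.~K. Ahuja and J.~B. Orlin.
Inverse optimization.
\emph{Operations Research}, 49(5):771--783, 2001.

\bibitem{puterman1994}
M.~L. Puterman.
\emph{Markov Decision Processes: Discrete Stochastic Dynamic Programming}.
Wiley, 1994.

\end{thebibliography}
}

\appendix

\section{Proof of Theorem~\ref{thm:closeness}}\label{app:closeness}

Let $r\in\cR(\cD)$. Average \eqref{eq:slack} with the convex weights that represent $(d,\epsilon)$, and use that $r$ is a probability vector:
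\[
\subopt(r,d_e^\star)\le\epsilon+r^\top(d-d_e^\star)\le\epsilon+\max_{s,a}\,(d-d_e^\star)(s,a).
\]
The entries of $d-d_e^\star$ sum to zero, so none exceeds $\frac12\|d-d_e^\star\|_1$. \qed

\section{Proof of Theorem~\ref{thm:coverage}}\label{app:coverage}

If some $r\in\cR(\cD)$ had $\subopt(r,d_e^\star)>\delta$, then its $r'$ and $k$ would give the contradiction
\[
\subopt(r,d_e^\star)\le\sigma_k(r)<\sigma_k(r')=\epsilon^k-\subopt(r',d_e^k)\le\delta .
\]
The four steps use, in order, \eqref{eq:slack}, the first condition in \eqref{eq:coverage}, the equality $J(r')=r'^\top d_e^\star$, and the second condition in \eqref{eq:coverage}. \qed

\section{Proof of Proposition~\ref{prop:exact}}\label{app:exact}

By \eqref{eq:slack}, a feasible reward with $\subopt(r,d_e^\star)>\delta$ has all its slacks above $\delta$. Hence \eqref{eq:exact} implies $\Gap\le\delta$.

Now let $0\le\delta<\min_k\epsilon^k$, and suppose \eqref{eq:exact} fails at $r$. Put $g:=\subopt(r,d_e^\star)$, and let $b$ be the least of the numbers $g$, $\epsilon^k$, and $\sigma_k(r)$ for $k\in[K]$. Then $b>\delta$. Set $t:=b/g\in(0,1]$ and $r_t:=(1-t)u+tr\in\Delta$. Since $u^\top d$ is constant on $\Phi$,
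\[
\subopt(r_t,d_e^\star)=tg=b\le(1-t)\epsilon^k+t\sigma_k(r)=\sigma_k(r_t)\qquad\forall k\in[K].
\]
So $r_t\in\cR(\cD)$ by \eqref{eq:slack}, and $\Gap\ge b>\delta$. \qed

\paragraph{Example.}
Take one state, two actions, $d_e^\star=(\frac12,\frac12)$, and demonstrators $(1,0)$ and $(0,1)$ with $\epsilon^1=\epsilon^2=\frac12$. With $x:=|r_1-r_2|/2$, we have $\subopt(r,d_e^\star)=x$ and $\min_k\sigma_k(r)=\frac12-x$. Thus \eqref{eq:exact} holds for $\delta=\frac14$, which is the value of $\Gap$. Theorem~\ref{thm:closeness} gives only $\frac12$. The hypothesis of Theorem~\ref{thm:coverage} fails at $r=(1,0)$ for every $\delta<\frac12$, because $\cR(d_e^\star)=\{u\}$ and $\subopt(u,d_e^k)=0<\epsilon^k-\delta$.

\section{Proof of Proposition~\ref{prop:hausdorff}}\label{app:hausdorff}

Let $r\in\cR(\cD)$, take $v$ from \eqref{eq:bellman}, and put $l:=M^\top v-r\ge0$. For $d\in\Phi$ we have $v^\top Md=J(r)$, and hence $l^\top d=J(r)-r^\top d$. Let $h$ equal $l$ on $\supp(d_e^\star)$ and $0$ elsewhere, and let $c:=\|h\|_1$. Then
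\[
(r+h)^\top d=J(r)-(l-h)^\top d\le J(r)\qquad\forall d\in\Phi,
\]
with equality at $d=d_e^\star$. Therefore $\hat r:=(r+h)/(1+c)$ belongs to $\cR(d_e^\star)$. All entries of $h$ and of $cr$ lie in $[0,c]$, so
\[
\|\hat r-r\|_\infty=\frac{\|h-cr\|_\infty}{1+c}\le\frac{c}{1+c}.
\]
Finally, $d_{\min}\,c\le l^\top d_e^\star=\subopt(r,d_e^\star)\le\Gap$, and $c/(1+c)$ increases with $c$. \qed

\section{Proof of Proposition~\ref{prop:face}}\label{app:face}

For $r\in\cR(d_e^\star)$, the set $\Phi^\star(r)$ is a face containing $d_e^\star$, so it contains $F$.

Let $w\in\Delta$ be uniform on $\supp(d_e^\star)$. Its maximizers are exactly the $d\in\Phi$ with $\supp(d)\subseteq\supp(d_e^\star)$. In particular, $w\in\cR(d_e^\star)$. For each such $d$, the point $d_e^\star+\tau(d_e^\star-d)$ lies in $\Phi$ for small $\tau>0$, so every face containing $d_e^\star$ contains $d$. Thus $\Phi^\star(w)=F$.

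If $r\in\relint\cR(d_e^\star)$, prolonging the segment from $w$ to $r$ gives $r=tw+(1-t)r''$ with $t\in(0,1)$ and $r''\in\cR(d_e^\star)$. Every $d\in\Phi\setminus F$ then satisfies
\[
r^\top(d_e^\star-d)\ge t\,w^\top(d_e^\star-d)>0,
\]
so $\Phi^\star(r)=F$. \qed

\end{document}
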